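\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}{\mathbf{1}}

\title{Feature-based Independent Cascade Models with Node-level Feedback:\\
Near-Optimal Regret without an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

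\begin{document}
\maketitle

\begin{abstract}
We study online influence maximization in Independent Cascade models with $n$ nodes, $K$ seeds, $d$-dimensional edge features, and node-level feedback. The known $\tilde\cO(\sqrt T)$ regret bound for this model grows polynomially with the number of edges, the inverse of the smallest edge probability, and an inverse curvature constant. It also needs an oracle with no known efficient implementation. We remove these factors and the oracle. Our algorithm runs in polynomial time and has regret $\cO(n\sqrt{dKT\log n})+\tilde\cO(nK^2d^4)$ at the approximation factor $1-(1-1/K)^K$. By enumerating seed sets, it attains the same bound against the exact optimum. For fixed $K$, the leading term is then minimax optimal up to $\sqrt{\log n}$. A second polynomial-time algorithm has $(1-1/e)$-regret $\tilde\cO(nK^3d^2)$, even if an adversary replaces the network in every round.
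\end{abstract}

\section{Introduction}
This paper asks how quickly an agent can learn to choose seeds in an Independent Cascade (IC) model \citep{kempe} when it sees only the activation times of the nodes.

Let $\cG=(\cV,\cE)$ be a directed graph with $n\ge2$ nodes. A cascade starts from a set $S$ of at most $K$ active \emph{seeds}. In the step after a node becomes active, it has one chance to activate each inactive out-neighbor. The attempt along edge $e$ succeeds independently with probability $p_e$. Equivalently, each edge is \emph{live} with probability $p_e$, and the cascade reaches the nodes joined to $S$ by live paths. We write $f(S)$ for the expected number of nodes reached and $f^*$ for its maximum.

In online influence maximization, the probabilities are unknown and the agent selects seed sets $S_1,\dots,S_T$ in turn. Under \emph{node-level feedback}, it learns when each node became active but not which parent was responsible. Its \emph{$\alpha$-regret} is
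\[
\Reg_\alpha(T):=\EE\sum_{t=1}^T\big[\alpha f^*-f(S_t)\big].
\]
We use the model of \citet{yang}, in which each edge has a known feature $x_e\in\RR^d$ and $p_e=1-\exp(-x_e^\top\theta^*)$ for an unknown $\theta^*$. Their main theorem assumes an $(\alpha,\beta)$-\emph{pair oracle}, which optimizes jointly over seed sets and over a confidence ellipsoid. The leading term of their bound on $\Reg_{\alpha\beta}(T)$, apart from the cost of forced exploration, is
\begin{equation}\label{eq:old}
\tilde\cO\Big(\frac{d\sqrt{G^*|\cE|\,T}}{\kappa\,p_{\min}^2}\Big).
\end{equation}
Here $p_{\min}$ is the smallest edge probability, $\kappa\le e^{-\|\theta^*\|}$ is a curvature constant, and $G^*$ is a graph parameter between $f^*-K$ and $n^2|\cE|$.

Features are meant to make learning possible on networks that are much larger than the number of rounds. However, \eqref{eq:old} can exceed the trivial bound $nT$ until $T$ is polynomial in the size of the network. In addition, no efficient pair oracle is known for general graphs.

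\textbf{Contributions and Paper Organization.}
Let $\alpha_K:=1-(1-1/K)^K>1-1/e$. Let $B\ge1$ be a known bound on $\|\theta^*\|$, and let $L=\Theta(\log(BnT))$. Our bounds have absolute constants and do not involve $|\cE|$, $G^*$, $p_{\min}$, or any eigenvalue of the features.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that uses no oracle and satisfies
\[
\Reg_{\alpha_K}(T)=\cO\big(n\sqrt{dKT\log n}+nK^2d^4L^4\big).
\]
With $n^{\cO(K)}$ times more computation, the same bound holds for the exact regret $\Reg_1(T)$. The factor $n$ is the range of the reward. Thus the number of rounds needed to bring the average regret below $\epsilon n$ is only polylogarithmic in the size of the network.
\item Theorem~\ref{thm:opt} has no additive term and allows the network to change adversarially. With the pair oracle of \citet{yang}, it replaces \eqref{eq:old} by $\cO(dL\sqrt{nf^*T})$. Without an oracle, it gives $\Reg_{1-1/e}(T)=\cO(nK^3d^2L^2)$ in polynomial time.
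\item Theorem~\ref{thm:lower} shows that $\Reg_1(T)=\Omega(n\sqrt{dT/K})$ is unavoidable. If a single node may not be seeded, a restriction that our upper bounds allow, the lower bound rises to $\Omega(n\sqrt{dKT})$.
\end{itemize}
Section~\ref{sec:review} discusses related work. Section~\ref{sec:conf} constructs a confidence ellipsoid, and Section~\ref{sec:learn} presents the algorithms and their regret. Section~\ref{sec:conc} lists what remains open. The lemmas are proved in the appendix.

\section{Literature Reviews}\label{sec:review}
Most regret bounds for IC models assume edge-level feedback. \citet{wangchen} treated the tabular case, which has one parameter per edge, and \citet{wen} introduced linear features. With features, the general bound of \citet{liux} gives $\tilde\cO(nd\sqrt{|\cE|T})$. They remove the factor $\sqrt{|\cE|}$ under additional variance-modulated smoothness conditions.

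Node-level feedback was proposed for the online problem by \citet{vaswani}, who used the parametrization of \citet{netrapalli}. \citet{lilt} obtained $\tilde\cO(\sqrt T)$ regret for linear threshold models with a pair oracle. For IC models, the closest works are \citet{yang} and \citet{zhangz}. The latter prove a tabular bound $\tilde\cO(n^{7/2}\sqrt T/\gamma_0)$, where $\gamma_0$ is the least probability that a node resists all of its parents. The corrected version of their paper needs a pair oracle and leaves the removal of $1/\gamma_0$ open. In the tabular case, Theorem~\ref{thm:main} has leading term $n\sqrt{|\cE|KT\log n}$, and $\gamma_0$ enters only the additive term, through $\log\log(1/\gamma_0)$.

Submodular bandit algorithms also apply, using only the size of each cascade. The algorithm of \citet{pasteris} has $\alpha_K$-regret $\cO(n\sqrt{nKT\log n})$. \citet{quinn} use the gap between $\alpha_K$ and $1-1/e$ to obtain a horizon-free bound, which here reads $\cO(n^2K^3)$. Both bounds are trivial unless $T\ge n$. We take from the first paper the idea of drawing the seeds independently from one distribution, and we use the same gap as the second. By learning the features, we replace one factor of $n$ in these bounds by $d$ and by $d^2L^2$, respectively.

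Several of our tools come from other areas. Chain rules for the Hellinger distance, and their use for horizon-free bounds, appear in \citet{fosterdec} and \citet{fosterbc}. Our main algorithm combines the linear reward estimator of \citet{dani}, a leverage bonus as in \citet{bartlett} and \citet{liuh}, the influence function of \citet{catoni}, and the optimistic treatment of poorly known actions from \citet{rmax}. The new ingredient is a linearization of a whole censored cascade whose relative error does not grow polynomially with the network.

\section{Confidence Ellipsoid under Node-level Feedback}\label{sec:conf}
\subsection{Assumptions and Preliminaries}
Let $m(z):=1-e^{-z}$. A \emph{hyper-edge} $b$ is a nonempty set of edges that point to the same node, and its feature is $x_b:=\sum_{e\in b}x_e$. We call $\theta$ \emph{admissible} if $x_e^\top\theta\ge0$ for every edge. We write $f(S,\theta)$ for the spread under such a parameter.

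\begin{assumption}\label{as:norm}
Every hyper-edge has $\|x_b\|\le1$. The parameter $\theta^*$ is admissible, and $\|\theta^*\|\le B$ for a known $B\ge1$.
\end{assumption}

This assumption is in force throughout. The algorithm of \citet{yang} takes $\kappa$ as an input, and given $\kappa$ one may take $B=\max\{1,\log(1/\kappa)\}$. We allow the seeds to be restricted to a given nonempty set of \emph{eligible} nodes; in \citet{yang} all nodes are eligible. We set
\[
N:=n^2T,\qquad L:=\log(1+B^2N^3),\qquad \gamma:=\sqrt{2dL},\qquad \Gamma:=4100\,d^2L^2 .
\]
The letter $C$ denotes an absolute constant that may change from line to line. Running times count operations on real numbers.

\textbf{A cascade as a sequence of trials.}
In each time step, go through the inactive nodes that have a newly activated parent, in a fixed order. Each such node gives a \emph{trial} $(b,Y)$. Here $b$ consists of the edges from its newly activated parents, and $Y\in\{0,1\}$ records whether it becomes active. Node-level feedback reveals all trials. The seed set and the earlier outcomes determine the next $b$, and given the past, $Y=1$ with probability $p=m(x_b^\top\theta^*)$. Each edge is in at most one trial of a cascade, so there are at most $N$ trials in all. Trials with $x_b=0$ always fail, and we skip them. We write $q=1-p$, and likewise $\hat q=1-\hat p$ and $\bar q=1-\bar p$.

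\subsection{Online Estimation}\label{sec:est}
Start from $\hat\theta=0$ and $\V=B^{-2}I$. Given a trial with feature $x$ and outcome $Y$, let $\theta^\circ$ be the projection of $\hat\theta$ onto the half-space $\{\theta:x^\top\theta\ge0\}$ in the $\V$-norm. Compute
\begin{gather*}
w=\gamma\|x\|_{\V^{-1}},\qquad \hat p=m(x^\top\theta^\circ),\qquad s=\hat p+w+1/N,\\
g=\frac{Y-\hat p}{16s},\qquad \lambda=g^2+\frac{1-Y}{64\,s(1+w)},
\end{gather*}
and replace $(\hat\theta,\V)$ by
\begin{equation}\label{eq:update}
\V'=\V+\lambda xx^\top,\qquad \hat\theta'=\theta^\circ+g\,\V'^{-1}x .
\end{equation}
Let $(\hat\theta_t,\V_t)$ be the state at the start of round $t$, and let $\cC_t:=\{\theta:\|\theta-\hat\theta_t\|_{\V_t}\le\gamma\}$.

\subsection{Confidence Ellipsoid}
\textbf{Comparisons with closest works.}
The update \eqref{eq:update} is an online Newton step \citep{hazan}. Updates of this type are used for generalized linear bandits by \citet{jun} and \citet{zhangy}, and the down-weighting of uncertain observations follows \citet{he}. The matrix of \citet{yang} counts only successful trials, which is one source of their dependence on $p_{\min}$. In ours, a failed trial has a large weight when both $\hat p$ and $w$ are small.

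\begin{theorem}\label{thm:conf}
For any adaptive choice of seed sets and networks, $\log(\det\V_{T+1}/\det\V_1)\le dL$. Moreover, with probability at least $1-1/N$, the inequality $\|\hat\theta-\theta^*\|_\V\le\gamma$ holds initially and after every trial.
\end{theorem}
\begin{proof}
Since $s\ge1/N$, we have $\lambda\le N^2$. Hence $\V_{T+1}\preceq(B^{-2}+N^3)I$, which gives the first claim.

Let $\Psi=\|\hat\theta-\theta^*\|_\V^2$, which is initially at most $1$. For one trial, put $\Delta=x^\top(\theta^*-\theta^\circ)$ and $X=\lambda\Delta^2-2g\Delta$. The projection does not increase the distance to $\theta^*$. Also, $g^2\|x\|^2_{\V'^{-1}}\le\lambda\|x\|^2_{\V'^{-1}}=1-\det\V/\det\V'$. Expanding the square gives
\begin{equation}\label{eq:pot}
\Psi'\le\Psi+X+\log(\det\V'/\det\V).
\end{equation}

Suppose that $\Psi\le\gamma^2$, so that $|\Delta|\le w$. We show that $\EE e^X\le1$, conditionally on the past. Let $Q=\max\{q,\hat q\}$ and $D=Q\Delta^2/(s(1+w))$. The difference $p-\hat p$ has the sign of $\Delta$, and
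\[
|p-\hat p|=Q(1-e^{-|\Delta|})\ge Q|\Delta|/(1+w).
\]
Thus $y:=g\Delta$ satisfies $\EE y\ge D/16$. Since $p\le\min\{1,\hat p+w\}$,
\[
\EE(Y-\hat p)^2=p\hat q^2+q\hat p^2\le Q(p\hat q+\hat p^2)\le Q\min\{1,s\}\le\frac{2Qs}{1+w},
\]
and so $\EE y^2\le D/128$. The variable $r:=(\lambda-g^2)\Delta^2$ lies in $[0,1/64]$ and has $\EE r\le D/64$. Now $X=y^2-2y+r$ with $|y|\le1/16$, so $X\le1$ and $X^2\le9y^2+r$. Therefore
\[
\EE e^X\le1+\EE[X+X^2]\le1-\frac D8+\frac{10D}{128}+\frac{2D}{64}\le1 .
\]

It follows that $\exp(\sum X)$, stopped when $\Psi$ first exceeds $\gamma^2$, is a nonnegative supermartingale. By Ville's inequality, it never exceeds $N$ with probability at least $1-1/N$. On this event, \eqref{eq:pot} gives $\Psi\le1+\log N+dL\le\gamma^2$ up to and including the stopping time. Hence the process never stops.
\end{proof}

\section{Online Learning with Node-level Feedback}\label{sec:learn}
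\subsection{Challenges in Algorithm Design and Analysis}
Three obstacles separate Theorem~\ref{thm:conf} from our regret bounds.
\begin{itemize}
\item First, adding up the errors of the individual trials costs the factor $\sqrt{G^*|\cE|}$ in \eqref{eq:old}. We compare the laws of whole cascades instead.
\item Second, parents that always act together cannot be separated, so upper confidence bounds on single edges need not improve \citep{yang}. We apply optimism to hyper-edges. The resulting process is not an IC model, and its spread need not be submodular, but it can be simulated.
\item Third, optimism multiplies the regret by the radius $\gamma\approx\sqrt d$. To avoid this, our main algorithm uses the ellipsoid only to linearize the spread, so that $\gamma$ affects only second-order errors.
\end{itemize}

\subsection{Preliminaries}\label{sec:prelim}
All quantities in this subsection refer to a fixed round $t$. We show the index only when needed.

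\textbf{The optimistic cascade.}
For a hyper-edge $b$, let
\[
w(b)=\gamma\|x_b\|_{\V_t^{-1}},\qquad \bar z(b)=\max\{x_b^\top\hat\theta_t,0\}+w(b).
\]
Every admissible $\theta\in\cC_t$ satisfies
\begin{equation}\label{eq:gap}
0\le\bar z(b)-x_b^\top\theta\le2w(b).
\end{equation}
Call $b$ \emph{narrow} if $w(b)\le1$ and \emph{wide} otherwise. Define
\[
\bar p(b)=m(\bar z(b)),\quad a(b)=\frac{w(b)^2}{2\bar p(b)}\quad\text{if $b$ is narrow},\qquad
\bar p(b)=a(b)=1\quad\text{if $b$ is wide}.
\]
A narrow $b$ has $\bar p(b)\ge w(b)/2$, so $a(b)\le w(b)\le1$. The \emph{optimistic cascade} runs the trials with success probabilities $\bar p(b)$. We write $\EE_S$ and $\bE_S$ for expectations under the true and the optimistic cascade started from $S$.

Let $R$ be the final number of active nodes. Let $A_j=\sum_{i\le j}(1-Y_i)a(b_i)$, and let $A$ be the same sum over all trials of the cascade. Define
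\[
\bar f(S)=\bE_SR,\qquad W(S)=\EE_S\min\{A,1\},\qquad \bar W(S)=\bE_S\min\{A,1\}.
\]
The quantity $W(S)$ measures how much the agent learns by playing $S$. It depends on $\theta^*$, whereas $\bar f$ and $\bar W$ can be estimated by simulation.

\begin{lemma}\label{lem:dom}
Let $\theta$ be admissible. Run the trials from $S$ with any history-dependent success probabilities that are at least $m(x_b^\top\theta)$. Then the mean of $R$ is at least $f(S,\theta)$. In particular, $\bar f(S)\ge f(S,\theta)$ if $\theta\in\cC_t$.
\end{lemma}

\begin{lemma}\label{lem:budget}
For any adaptive choice of seed sets and networks, $\EE\sum_{t=1}^TW_t(S_t)\le\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:comp}
If $\theta^*\in\cC_t$, then $\sqrt{\bar f(S)}\le\sqrt{f(S)}+18\sqrt{nW(S)}$ and $\bar W(S)\le361\,W(S)$ for every $S$.
\end{lemma}

\textbf{Linearizing the spread.}
Let $\tau$ be the first trial with $A_\tau\ge1$, or the last trial if there is none. In an optimistic cascade, put $\phi_i=0$ for a wide trial, and for a narrow trial put
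\[
\phi_i=\frac{Y_i-\bar p(b_i)}{\bar p(b_i)}
\begin{pmatrix}x_{b_i}^\top\hat\theta_t-\bar z(b_i)\\ \gamma\V_t^{-1/2}x_{b_i}\end{pmatrix}\in\RR^{d+1}.
\]
This is a likelihood-ratio derivative in the sense of \citet{glynn}. With $\mathbf e=(1,0,\dots,0)^\top$, define
\[
\varphi(S)=\bE_S\Big[\frac Rn\Big(\mathbf e+\sum_{i\le\tau}\phi_i\Big)\Big],\qquad
\vartheta=\begin{pmatrix}1\\ \gamma^{-1}\V_t^{1/2}(\theta^*-\hat\theta_t)\end{pmatrix}.
\]

The linear function $\langle\varphi(S),\vartheta\rangle$ does not account for failures of wide trials. We therefore edit the observed cascade before using its size. If $A<1$, we leave it unchanged. Otherwise we keep its first $\tau$ outcomes, change outcome $\tau$ to a success if that trial is wide, and simulate the rest with the probabilities $\bar p$. Let $R^\circ$ be the size of this \emph{completed cascade}, and let $f^\circ(S)$ be its mean.

\begin{lemma}\label{lem:lin}
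If $\theta^*\in\cC_t$, then every $S$ satisfies $|f^\circ(S)-f(S)|\le nW(S)$ and
\[
\frac{f(S)}n\le\langle\varphi(S),\vartheta\rangle+1020\,\bar W(S),\qquad
\Big|\frac{f^\circ(S)}n-\langle\varphi(S),\vartheta\rangle\Big|\le C\sqrt{W(S)\bar W(S)} .
\]
\end{lemma}

\textbf{Drawing the seeds.}
We form a seed set as the union of $k$ independent draws from a distribution $\mu$ on a family $\cU$ of node sets. We use two modes.
\begin{itemize}
\item In the \emph{efficient mode}, $\cU$ consists of the eligible singletons and $k=K$.
\item In the \emph{exact mode}, $\cU$ consists of all nonempty sets of at most $K$ eligible nodes and $k=1$.
\end{itemize}
In both modes, $k\log|\cU|\le K\log n$. For a set function $h$, let $h(\mu)$ be its mean on the random union. Let $h(u|\mu)$ be its mean given that the first draw is $u$. The next lemma is the concavity argument of \citet{pasteris}. Note that $\alpha_1=1$.

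\begin{lemma}\label{lem:concave}
For each network and $\theta^*$, there is a distribution $\nu$ on $\cU$ such that every $\mu$ satisfies
\[
\alpha_kf^*-f(\mu)\le k\sum_u\nu(u)\big[f(u|\mu)-f(\mu)\big].
\]
\end{lemma}

\subsection{Online Learning Algorithms}
Algorithm~\ref{alg:main} runs multiplicative weights on $\cU$, with features recomputed in each round. It first estimates $\varphi(u|\mu_t)$ by a sample mean $\varphi_u$ of simulated optimistic cascades. It also sets $\omega_u$ to $2/N$ plus a sample mean for $\bar W(u|\mu_t)$. If $\theta^*\in\cC_t$, then $\|\phi_i\|\le5$, so the simulated vectors have norm at most $1+5n^2$. By Hoeffding's inequality, a number of simulations polynomial in $n,d,T$ for each $u$ then ensures, with probability at least $1-1/N$, that
\begin{equation}\label{eq:mc}
\|\varphi_u-\varphi(u|\mu_t)\|\le\frac1{2N},\qquad \frac1N\le\omega_u-\bar W(u|\mu_t)\le\frac3N\qquad\text{for all }u\in\cU .
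\end{equation}
Below, $\Sigma^+$ denotes the pseudoinverse of $\Sigma$.

\begin{algorithm}[ht]
\caption{Linearized Node-level Influence Maximization}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} network, features, $B$, $T$, and a mode $(\cU,k)$.
\STATE \textbf{Initialization:} $\mu_1$ uniform on $\cU$, and $\eta=\min\{1/18,\sqrt{K\log n/(dT)}\}$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\varphi_u$ and $\omega_u$ for all $u$. Let $\cK=\{u:\omega_u\le1/(k\Gamma)\}$.
\STATE Set $\psi_u=\varphi_u-\sum_{v\in\cK}\mu_t(v)\varphi_v/\mu_t(\cK)$ for $u\in\cK$, and $\psi_u=0$ otherwise.
\STATE Set $\Sigma=\sum_u\mu_t(u)\psi_u\psi_u^\top$, \ $\chi_u=\eta\,\psi_u^\top\Sigma^+\psi_u/k$, \ and $\cR=\{u\in\cK:\chi_u\le1\}$.
\STATE Draw $u_1,\dots,u_k$ independently from $\mu_t$ and play their union $S_t$.
\STATE Observe the cascade, compute $R^\circ$, and set $\hat y_u=\frac{R^\circ}{nk}\sum_{j=1}^k\psi_u^\top\Sigma^+\psi_{u_j}$.
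\STATE Set $o_u=\chi_u+1020\,\omega_u$. Let $G_u=\hat y_u+3o_u$ for $u\in\cR$, and $G_u=2$ otherwise.
\STATE Set $\mu_{t+1}(u)\propto\mu_t(u)\,(1+\eta G_u+\eta^2G_u^2/2)$.
\STATE Apply \eqref{eq:update} to each trial of the observed, unedited cascade.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our second algorithm, the \emph{optimistic algorithm}, also updates by \eqref{eq:update}. It chooses $S_t$ in one of two ways.
\begin{itemize}
\item \emph{With a pair oracle.} As in \citet{yang}, the oracle receives $\cC_t$ and returns $S_t$. With probability at least $\beta$, some admissible $\tilde\theta\in\cC_t$ satisfies $f(S_t,\tilde\theta)\ge\alpha\max f(S,\theta)$. The maximum is over feasible $S$ and admissible $\theta\in\cC_t$.
\item \emph{Without an oracle.} In the efficient mode, call $\mu$ \emph{stable} if $\bar f(u|\mu)\le\bar f(\mu)+1/T$ for all $u$. The algorithm draws $S_t$ using the distribution supplied by the next lemma.
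\end{itemize}

\begin{lemma}\label{lem:stable}
In time polynomial in $n,d,T$, one can compute a distribution that is stable with probability at least $1-1/N$.
\end{lemma}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:norm} holds. Algorithm~\ref{alg:main} runs in time polynomial in $|\cU|,n,d,T$. In the efficient mode it satisfies
\[
\Reg_{\alpha_K}(T)\le Cn\sqrt{dKT\log n}+CnK^2d^4L^4,
\]
and in the exact mode it satisfies
\[
\Reg_1(T)\le Cn\sqrt{dKT\log n}+Cn\,d^4L^4 .
\]
\end{theorem}
\begin{proof}
The running time follows from the description of the algorithm. If $\eta=1/18$, then $T\le324K\log n$ and the trivial bound $nT$ suffices. So assume that $\eta=\sqrt{K\log n/(dT)}$.

\textbf{The weights.}
Every real $z$ satisfies $(1+z+z^2/2)(1-z+z^2/2)\ge1$, and both factors are positive. Hence $\log(1+z+z^2/2)\ge z-z^2/2$. With the values $G_u$ of round $t$, define
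\[
J_t(u)=G_u-\frac\eta2G_u^2-\sum_v\mu_t(v)\Big(G_v+\frac\eta2G_v^2\Big).
\]
Then $\log(\mu_{t+1}(u)/\mu_t(u))\ge\eta J_t(u)$, and so
\begin{equation}\label{eq:mw}
\sum_{t=1}^TJ_t(u)\le\frac{\log|\cU|}\eta\qquad\text{for every }u\in\cU.
\end{equation}

\textbf{Second moments.}
Fix a round and write $\mu=\mu_t$. Let $\EE_t$ condition on everything before the draws $u_1,\dots,u_k$. The vectors $\psi_{u_j}$ are independent with mean zero and covariance $\Sigma$, and $0\le R^\circ\le n$. Therefore
\begin{equation}\label{eq:mom}
\EE_t\hat y_u^2\le\frac{\chi_u}\eta,\qquad \sum_v\mu(v)\chi_v\le\frac{\eta(d+1)}k,\qquad \sum_{v\in\cK}\mu(v)\hat y_v=0 .
\end{equation}
For $u\in\cR$ we have $o_u\le2$, and thus
\begin{equation}\label{eq:G2}
\frac\eta2\EE_tG_u^2\le\eta\EE_t\hat y_u^2+9\eta o_u^2\le\chi_u+o_u .
\end{equation}
In particular, $|\EE_tJ_t(u)|\le C/\sqrt\eta$ for every $u$ and in every round.

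\textbf{The bias.}
Call the round \emph{good} if $\theta^*\in\cC_t$ and \eqref{eq:mc} holds. In a good round, put
\[
\ell_u=\langle\varphi_u,\vartheta\rangle,\quad f_u=\frac{f(u|\mu)}n,\quad
\epsilon_u=\frac{f^\circ(u|\mu)}n-\ell_u,\quad W_u=W(u|\mu)+\frac1N .
\]
Also let $\Omega_t=\sum_v\mu(v)W_v=W(\mu)+1/N$. Average Lemmas~\ref{lem:comp} and~\ref{lem:lin} over the other $k-1$ draws. By the Cauchy--Schwarz inequality, \eqref{eq:mc}, and $\|\vartheta\|\le\sqrt2$, we obtain
\begin{equation}\label{eq:facts}
f_u\le\ell_u+1020\,\omega_u,\qquad \omega_u\le CW_u,\qquad \epsilon_u^2\le CW_u\omega_u,\qquad |f_u-\ell_u|\le CW_u .
\end{equation}
Thus $|\ell_u|\le C$, and Markov's inequality gives $\mu(\cU\setminus\cK)\le Ck\Gamma\Omega_t$. Let $\bar\ell$ be the $\mu$-weighted average of $\ell_v$ over $\cK$, or zero if $\cK$ is empty. Then
\begin{equation}\label{eq:lbar}
\bar\ell=\sum_{v\in\cK}\mu(v)\ell_v+\mu(\cU\setminus\cK)\,\bar\ell\le\frac{f(\mu)}n+Ck\Gamma\Omega_t .
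\end{equation}

For $v\in\cK$ we have $f^\circ(v|\mu)/n=\bar\ell+\langle\psi_v,\vartheta\rangle+\epsilon_v$. Since $\mu$ has full support, every $\psi_u$ lies in the range of $\Sigma$. So for $u\in\cK$,
\[
\EE_t\hat y_u=\psi_u^\top\Sigma^+\sum_{v\in\cK}\mu(v)\psi_v\frac{f^\circ(v|\mu)}n
=\ell_u-\bar\ell+\sum_{v\in\cK}\mu(v)\,(\psi_u^\top\Sigma^+\psi_v)\,\epsilon_v .
\]
By the Cauchy--Schwarz inequality, the last sum is at most $\big(\frac{k\chi_u}\eta\sum_{v\in\cK}\mu(v)\epsilon_v^2\big)^{1/2}$ in absolute value. On $\cK$ we have $\omega_v\le1/(k\Gamma)$, so \eqref{eq:facts} gives
\begin{equation}\label{eq:bias}
\big|\EE_t\hat y_u-(\ell_u-\bar\ell)\big|\le\chi_u+\delta_t,\qquad
\delta_t:=\frac k{4\eta}\sum_{v\in\cK}\mu(v)\epsilon_v^2\le\frac{C\Omega_t}{\eta\Gamma}.
\end{equation}

\textbf{One good round.}
For $u\in\cR$, the bounds \eqref{eq:G2}, \eqref{eq:facts}, \eqref{eq:lbar}, and \eqref{eq:bias} give
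\[
\EE_t\Big[G_u-\frac\eta2G_u^2\Big]\ge\ell_u-\bar\ell-\delta_t+2(o_u-\chi_u)
\ge f_u-\frac{f(\mu)}n-\delta_t-Ck\Gamma\Omega_t .
\]
For $u\notin\cR$, the left side is $2-2\eta\ge1$, so the final bound holds as well.

Next, \eqref{eq:G2} and the last identity in \eqref{eq:mom} give
\[
\sum_v\mu(v)\EE_t\Big[G_v+\frac\eta2G_v^2\Big]
\le-\sum_{v\in\cK\setminus\cR}\mu(v)\EE_t\hat y_v+5\sum_v\mu(v)o_v+3\mu(\cU\setminus\cR).
\]
Every $v\in\cK\setminus\cR$ has $\chi_v>1$. Hence $|\EE_t\hat y_v|\le C\chi_v+\delta_t$ by \eqref{eq:bias}, and $\mu(\cK\setminus\cR)\le\sum_v\mu(v)\chi_v$. The right side is therefore at most $\delta_t+C\eta d/k+Ck\Gamma\Omega_t$. Combining the two estimates, every $u$ satisfies
\begin{equation}\label{eq:round}
\frac{f(u|\mu_t)-f(\mu_t)}n\le\EE_tJ_t(u)+C\Big(\frac{\eta d}k+k\Gamma\Omega_t+\frac{\Omega_t}{\eta\Gamma}\Big).
\end{equation}

\textbf{Summation.}
A round fails to be good with probability at most $2/N$. In such a round, \eqref{eq:round} holds with an extra term $C/\sqrt\eta$. Lemma~\ref{lem:budget} gives $\EE\sum_t\Omega_t\le\Gamma+1$. With \eqref{eq:mw}, we obtain for every fixed $u$
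\[
\EE\sum_{t=1}^T\big[f(u|\mu_t)-f(\mu_t)\big]\le Cn\Big(\frac{1+\log|\cU|}\eta+\frac{\eta dT}k+k\Gamma^2\Big).
\]
Lemma~\ref{lem:concave} now gives $\Reg_{\alpha_k}(T)\le Cn(K\log n/\eta+\eta dT+k^2\Gamma^2)$. Substituting the values of $\eta$, $\Gamma$, and $k$ proves both claims.
\end{proof}

In the next theorem, an adversary may choose a new network in each round, based on the past. The graph, features, and eligible nodes are shown to the agent before it acts. Each network has at most $n$ nodes and satisfies Assumption~\ref{as:norm} with the same $\theta^*$. Regret is measured against the optimum $f_t^*$ of each round. Let $F:=\EE\sum_tf_t^*\le nT$, so that $F=f^*T$ for a fixed network.

\begin{theorem}\label{thm:opt}
With an $(\alpha,\beta)$-pair oracle, the optimistic algorithm satisfies
\[
\Reg_{\alpha\beta}(T)\le CdL\sqrt{nF}.
\]
Without an oracle, it runs in time polynomial in $n,d,T$ and satisfies
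\[
\Reg_{\alpha_K}(T)\le CKdL\sqrt{nF}\qquad\text{and}\qquad\Reg_{1-1/e}(T)\le CnK^3d^2L^2 .
\]
\end{theorem}
\begin{proof}
If $\theta^*\in\cC_t$, Lemma~\ref{lem:comp} gives $\bar f_t-f_t\le36\sqrt{nf_t^*W_t}+324nW_t$ on every feasible seed set. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget},
\[
\Xi:=\EE\sum_t\ind\{\theta^*\in\cC_t\}\big[\bar f_t(S_t)-f_t(S_t)\big]\le36\sqrt{nF\Gamma}+324n\Gamma .
\]
Each summand is nonnegative by Lemma~\ref{lem:dom}.

Suppose that the pair oracle is used and $\theta^*\in\cC_t$. With probability at least $\beta$, Lemma~\ref{lem:dom} gives $\bar f_t(S_t)\ge f_t(S_t,\tilde\theta)\ge\alpha f_t^*$. By Theorem~\ref{thm:conf}, $\Reg_{\alpha\beta}(T)\le\Xi+nT/N$.

Without the oracle, suppose that $\theta^*\in\cC_t$ and that the computed $\mu$ is stable. Then $f_t(u|\mu)\le\bar f_t(u|\mu)\le\bar f_t(\mu)+1/T$ for all $u$. Lemma~\ref{lem:concave} gives
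\[
\alpha_Kf_t^*-f_t(\mu)\le K\big[\bar f_t(\mu)-f_t(\mu)+1/T\big].
\]
Hence $\Reg_{\alpha_K}(T)\le K(\Xi+1)+2nT/N$.

If $n\Gamma\le F$, then $\Xi+1\le C\sqrt{nF\Gamma}$. Otherwise the regret is at most $F\le\sqrt{nF\Gamma}$. This proves the first two bounds. Finally, $(1-1/K)^K\le e^{-1-1/(2K)}$ implies $\alpha_K-(1-1/e)\ge1/(9K)$. Therefore
\[
\Reg_{1-1/e}(T)\le CK\sqrt{nF\Gamma}-\frac F{9K}\le CK^3n\Gamma . \qedhere
\]
\end{proof}

\subsection{Lower Bound}
The following construction uses the change-of-measure method of \citet{auer}. Related instances for combinatorial bandits appear in \citet{cohen} and \citet{ito}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge8K+1$, $n\ge4d$, $T\ge dK$, and $B=2d^2$. For every algorithm, there is an instance satisfying Assumption~\ref{as:norm}, with all nodes eligible, on which $\Reg_1(T)\ge cn\sqrt{dT/K}$. There is also an instance with one ineligible node on which $\Reg_1(T)\ge cn\sqrt{dKT}$.
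\end{theorem}
\begin{proof}
The network has $r=d-1$ sources, one hub, a pool of $P=\lfloor n/2\rfloor$ nodes, and $h$ leaves. All other nodes are isolated. For the first claim, take $h=\lfloor n/(4K)\rfloor$. For the second, take $h=\lfloor n/4\rfloor$ and make the hub ineligible.

Let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis of $\RR^d$. Every source points to every pool node with feature $\mathbf e_0/K$. Source $i$ points to the hub with feature $\mathbf e_0/K+\mathbf e_i$. The hub points to every leaf with feature $(\log2)\mathbf e_0$. Let
\[
\theta^*=(1,\epsilon\sigma_1,\dots,\epsilon\sigma_r),\qquad \epsilon=\tfrac17\sqrt{r/(KT)}\le1/K,
\]
where the $\sigma_i$ are independent Bernoulli variables with mean $K/r\le1/8$. Dividing the features by $2d$ and multiplying $\theta^*$ by $2d$ gives Assumption~\ref{as:norm}.

Call source $i$ good if $\sigma_i=1$, and let $D=1+h/2$ be the spread of the hub. A set of $K$ sources, $j$ of them good, has spread
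\[
F_j=K+P(1-e^{-1})+D(1-e^{-1-j\epsilon}).
\]
A set of $s\le K$ sources, $j$ of them good, has spread at most $F_j-(K-s)(1+P/(eK))$. Any other eligible node adds at most $1+P/(eK)$. Hence every feasible set with $j$ good sources has spread at most $F_j$. Let $J=\min\{K,\sum_i\sigma_i\}$, and let $N_i$ be the number of rounds in which source $i$ is seeded. Since $f^*\ge F_J$ and $K\epsilon\le1$, the regret averaged over $\sigma$ is at least
\begin{equation}\label{eq:lb}
e^{-2}D\epsilon\Big(T\,\EE J-\sum_i\EE[\sigma_iN_i]\Big).
\end{equation}
Moreover, $\EE J=K-\frac12\EE|\sum_i\sigma_i-K|\ge K-\frac12\sqrt K\ge K/2$.

Only the trial of the hub depends on $\sigma$. Let $s_t$ be the number of sources in $S_t$. If $i\in S_t$, changing $\sigma_i$ from $0$ to $1$ changes the success probability of that trial from $m(z)$ to $m(z+\epsilon)$, where $z\ge s_t/K$. These are the probabilities that Poisson variables with means $z$ and $z+\epsilon$ are positive. By data processing, the Kullback--Leibler divergence is at most $\epsilon-z\log(1+\epsilon/z)\le K\epsilon^2/(2s_t)$.

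Let $I_i$ be the divergence between the laws of the whole history under $\sigma_i=0$ and $\sigma_i=1$, averaged over the other coordinates. Every $X\ge0$ satisfies $\EE[X|\sigma_i=0]\le\frac87\EE X$. The chain rule therefore gives $\sum_iI_i\le TK\epsilon^2$. Pinsker's inequality gives $\EE[N_i|\sigma_i=1]\le\frac87\EE N_i+T\sqrt{I_i/2}$. Thus
\[
\sum_i\EE[\sigma_iN_i]\le\frac Kr\Big(\frac87KT+T\sqrt{rTK\epsilon^2/2}\Big)\le\frac27KT .
\]
So \eqref{eq:lb} is at least $\frac3{98}e^{-2}D\sqrt{rKT}$. Finally, $D\ge n/(8K)$ in the first case and $D\ge n/8$ in the second.
\end{proof}

For fixed $K$ and $T\ge d^7L^8$, in the range of Theorem~\ref{thm:lower}, the minimax exact regret is therefore $n\sqrt{dT}$ up to a factor $\cO(\sqrt{\log n})$. The exact mode attains it in polynomial time. When eligibility restrictions are allowed, the dependence on $K$ is tight as well. In that case, taking $K=\Theta(d)$ also shows that the worst-case bound $\tilde\cO(nd\sqrt T)$ of Theorem~\ref{thm:opt} with an exact pair oracle is tight up to logarithms.

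\section{Conclusion}\label{sec:conc}
We showed that a feature-based IC model can be learned from node-level feedback in polynomial time and without an oracle. The number of rounds needed depends only polylogarithmically on the size of the network and on the norm of the parameter. Three gaps remain. We do not know whether the additive $d^4$ term in Theorem~\ref{thm:main} is necessary. When all nodes are eligible, the leading term of our upper bound exceeds our lower bound by a factor $K\sqrt{\log n}$, and we prove no lower bound at the factor $\alpha_K$ for $K>1$. Finally, our running times are polynomials of high degree, which we have not tried to optimize.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{auer} Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32(1):48--77.
\bibitem[Bartlett et~al.(2008)]{bartlett} Bartlett PL, Dani V, Hayes TP, Kakade SM, Rakhlin A, Tewari A (2008) High-probability regret bounds for bandit online linear optimization. \emph{COLT}.
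\bibitem[Brafman and Tennenholtz(2002)]{rmax} Brafman RI, Tennenholtz M (2002) R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{J. Mach. Learn. Res.} 3:213--231.
\bibitem[Catoni(2012)]{catoni} Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48(4):1148--1185.
\bibitem[Cohen et~al.(2017)]{cohen} Cohen A, Hazan T, Koren T (2017) Tight bounds for bandit combinatorial optimization. \emph{COLT}.
\bibitem[Dani et~al.(2007)]{dani} Dani V, Hayes TP, Kakade SM (2007) The price of bandit information for online optimization. \emph{NIPS}.
\bibitem[Foster et~al.(2021)]{fosterdec} Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem[Foster et~al.(2024)]{fosterbc} Foster DJ, Block A, Misra D (2024) Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
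\bibitem[Glynn(1990)]{glynn} Glynn PW (1990) Likelihood ratio gradient estimation for stochastic systems. \emph{Commun. ACM} 33(10):75--84.
\bibitem[Hazan et~al.(2007)]{hazan} Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69:169--192.
\bibitem[He et~al.(2022)]{he} He J, Zhou D, Zhang T, Gu Q (2022) Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. arXiv:2205.06811.
\bibitem[Ito et~al.(2019)]{ito} Ito S, Hatano D, Sumita H, Takemura K, Fukunaga T, Kakimura N, Kawarabayashi K (2019) Improved regret bounds for bandit combinatorial optimization. \emph{NeurIPS}.
\bibitem[Jun et~al.(2017)]{jun} Jun KS, Bhargava A, Nowak R, Willett R (2017) Scalable generalized linear bandits: Online computation and hashing. arXiv:1706.00136.
\bibitem[Kempe et~al.(2003)]{kempe} Kempe D, Kleinberg J, Tardos \'E (2003) Maximizing the spread of influence through a social network. \emph{KDD}, 137--146.
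\bibitem[Li et~al.(2020)]{lilt} Li S, Kong F, Tang K, Li Q, Chen W (2020) Online influence maximization under linear threshold model. \emph{NeurIPS}.
\bibitem[Liu et~al.(2023)]{liux} Liu X, Zuo J, Wang S, Lui JCS, Hajiesmaili M, Wierman A, Chen W (2023) Contextual combinatorial bandits with probabilistically triggered arms. \emph{ICML}.
\bibitem[Liu et~al.(2024)]{liuh} Liu H, Tajdini A, Wagenmaker A, Wei CY (2024) Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533.
\bibitem[Netrapalli and Sanghavi(2012)]{netrapalli} Netrapalli P, Sanghavi S (2012) Learning the graph of epidemic cascades. \emph{SIGMETRICS}, 211--222.
\bibitem[Pasteris et~al.(2024)]{pasteris} Pasteris S, Rumi A, Vitale F, Cesa-Bianchi N (2024) Sum-max submodular bandits. \emph{AISTATS}. arXiv:2311.05975.
\bibitem[Quinn and Aggarwal(2026)]{quinn} Quinn CJ, Aggarwal V (2026) Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
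\bibitem[Vaswani et~al.(2015)]{vaswani} Vaswani S, Lakshmanan LVS, Schmidt M (2015) Influence maximization with bandits. arXiv:1503.00024.
\bibitem[Wang and Chen(2017)]{wangchen} Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NIPS}.
\bibitem[Wen et~al.(2017)]{wen} Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under independent cascade model with semi-bandit feedback. \emph{NIPS}.
\bibitem[Yang and Truong(2021)]{yang} Yang S, Truong VA (2021) Online learning of independent cascade models with node-level feedback. arXiv:2109.02519.
\bibitem[Zhang et~al.(2022)]{zhangz} Zhang Z, Chen W, Sun X, Zhang J (2022) Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077 (corrected version of an AAAI 2022 paper).
\bibitem[Zhang et~al.(2025)]{zhangy} Zhang YJ, Xu SA, Zhao P, Sugiyama M (2025) Generalized linear bandits: Almost optimal regret with one-pass update. arXiv:2507.11847.
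\end{thebibliography}

\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:dom}}
Draw live edges according to $\theta$. Let a trial succeed if it contains a live edge. Otherwise, let it succeed if an auxiliary coin does, with the bias of the coin chosen to give the prescribed success probability. This is possible because the edges of a trial have not been examined before. The resulting process has the prescribed law. Its final active set contains $S$ and is closed under live edges, so it contains every node reachable from $S$ by a live path. The last claim follows from \eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}
Work on the event of Theorem~\ref{thm:conf}. At most $2dL$ rounds have $\det\V_{t+1}>2\det\V_t$. In any other round, every intermediate matrix satisfies $\V_t\preceq\V\preceq2\V_t$.

Consider a failed trial $b$ in such a round, with $w,s,\lambda$ as in Section~\ref{sec:est}. Then $w(b)/\sqrt2\le w\le w(b)$. If $w(b)\le1/N$, then $a(b)\le1/N$. Otherwise, $\hat p\le p+w\le\bar p(b)+w(b)$, which gives $s\le\bar p(b)+3w(b)$. For narrow $b$, this yields $s\le7\bar p(b)$, and $1+w\le2$. For wide $b$, it yields $s\le4w(b)$, and $1+w\le2w(b)$. In both cases,
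\[
a(b)\le\frac{16w^2}{s(1+w)}\le1024\,\gamma^2\lambda\|x_b\|_{\V^{-1}}^2\le2048\,\gamma^2\log\frac{\det\V'}{\det\V}.
\]
The last step uses $1+\lambda\|x_b\|_{\V^{-1}}^2=\det\V'/\det\V\le2$.

Hence the sum of $\min\{A,1\}$ over the $T$ observed cascades is at most $2dL+1+4096d^2L^2$. The failure event of Theorem~\ref{thm:conf} adds at most $T/N\le1$ to the expectation of this sum, so that expectation is at most $\Gamma$. Given the past and $S_t$, the $t$-th term has mean $W_t(S_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
For a trial, let $h=1-\sqrt{p\bar p}-\sqrt{q\bar q}$. We claim that $h\le8qa$. A wide trial has $h=1-\sqrt p\le q$. For a narrow trial, \eqref{eq:gap} gives $\bar p-p=qu$ with $0\le u\le2w$. Hence
\[
2h=(\sqrt{\bar p}-\sqrt p)^2+(\sqrt q-\sqrt{\bar q})^2\le\frac{q^2u^2}{\bar p}+qu^2\le\frac{2qu^2}{\bar p}\le16qa .
\]

Let $P$ and $\bar P$ be the laws of the true and the optimistic cascade from $S$, and write $W=W(S)$. Let $Z_j$ be the square root of the likelihood ratio $\bar P/P$ of the first $j$ outcomes, and let $Z$ be its final value. Let $\upsilon$ be the first trial with $Z_\upsilon>2$ or $A_\upsilon\ge1$, or the last trial if there is none. Under $P$, the conditional mean of $Z_i$ is $Z_{i-1}(1-h_i)$. Also, $A_\upsilon\le2\min\{A,1\}$. Therefore
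\[
1-\EE_SZ_\upsilon=\EE_S\sum_{i\le\upsilon}Z_{i-1}h_i\le16\,\EE_S\sum_{i\le\upsilon}q_ia_i=16\,\EE_SA_\upsilon\le32W .
\]
Since $\EE_SZ_\upsilon^2\le1$, we get $\EE_S(Z_\upsilon-1)^2\le64W$. Because $z\le2(z-1)^2$ for $z\ge2$, it follows that $\EE_S[Z_\upsilon\ind\{Z_\upsilon>2\}]\le128W$. If $Z_\upsilon\le2$ and $A_\upsilon<1$, then $Z=Z_\upsilon$. Thus
\[
\tfrac12\big\|\sqrt P-\sqrt{\bar P}\big\|_2^2=1-\EE_SZ\le32W+128W+2P(A\ge1)\le162W .
\]
For any function $X$ of the cascade with values in $[0,M]$, the triangle inequality in $\ell_2$ now gives
\[
\sqrt{\bE_SX}\le\sqrt{\EE_SX}+18\sqrt{MW}.
\]
Apply this with $X=R$ and with $X=\min\{A,1\}$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}
We omit $S$ from the notation. The completed cascade differs from the observed one only if $A\ge1$, which has probability at most $W$. This proves the first claim.

\textbf{Changing the measure.}
Run the optimistic cascade. Independently \emph{mark} each wide trial $i$ with its true failure probability $q_i$; marks do not affect the cascade. Let $\sigma$ be the first marked trial, or $\infty$ if there is none. For a wide trial put $\xi_i=\zeta_i=0$. For a narrow trial, let $\Delta_i=\bar z(b_i)-x_{b_i}^\top\theta^*\in[0,2w_i]$, and put
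\[
\xi_i=-(e^{\Delta_i}-1)\frac{Y_i-\bar p_i}{\bar p_i},\qquad
\zeta_i=-\Delta_i\frac{Y_i-\bar p_i}{\bar p_i}=\langle\phi_i,\vartheta\rangle .
\]
For a narrow trial, $1+\xi_i$ is the ratio of the true to the optimistic probability of the outcome $Y_i$. Both $(\xi_i)$ and $(\zeta_i)$ are martingale differences under the optimistic law.

On $[0,2]$ we have $e^\Delta-1\le3.2\Delta$ and $e^\Delta-1-\Delta\le1.1\Delta^2$. Hence the conditional means of $\xi_i^2$, $\zeta_i^2$, and $|\xi_i-\zeta_i|$ are at most $82\bar q_ia_i$, $8\bar q_ia_i$, and $18\bar q_ia_i$, respectively. Since $\bE\sum_{i\le\tau}\bar q_ia_i=\bE A_\tau\le2\bar W$,
\begin{equation}\label{eq:xi}
\bE\sum_{i\le\tau}\xi_i^2\le164\bar W,\qquad \bE\sum_{i\le\tau}\zeta_i^2\le16\bar W,\qquad \bE\sum_{i\le\tau}|\xi_i-\zeta_i|\le36\bar W .
\end{equation}

\textbf{The remainder.}
For a stopping time $\upsilon\le\tau$, let
\[
\Lambda_\upsilon=\prod_{i\le\upsilon}(1+\xi_i),\qquad M=\sum_{i\le\upsilon}\xi_i,\qquad Q=\sum_{i\le\upsilon}\xi_i^2,\qquad \varrho=\Lambda_\upsilon-1-M .
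\]
We claim that $\varrho\ge-5Q-M^2$. If $Q\le1/4$, then $\log(1+\xi_i)\ge\xi_i-\xi_i^2$ for each $i$, so $\Lambda_\upsilon\ge e^{M-Q}\ge1+M-Q$. If $Q>1/4$, then
\[
\varrho\ge-1-|M|\ge-4Q-2\sqrt Q\,|M|\ge-5Q-M^2 .
\]
Now $\bE\varrho=0$ and $\bE M^2=\bE Q\le164\bar W$. So the positive and negative parts of $\varrho$ have the same mean, which is at most $984\bar W$. Since $0\le R\le n$, \eqref{eq:xi} gives
\begin{equation}\label{eq:expand}
\Big|\bE[R\Lambda_\upsilon]-\bE\Big[R\Big(1+\sum_{i\le\upsilon}\zeta_i\Big)\Big]\Big|\le1020\,n\bar W .
\end{equation}

\textbf{The upper bound on $f$.}
Take $\upsilon=\tau$. The law with density $\Lambda_\tau$ uses the true probabilities on narrow trials up to $\tau$, and the optimistic ones elsewhere. Lemma~\ref{lem:dom} gives $f\le\bE[R\Lambda_\tau]$. The second expectation in \eqref{eq:expand} equals $n\langle\varphi,\vartheta\rangle$, which proves the second claim.

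\textbf{The completed cascade.}
Take $\upsilon=\min\{\tau,\sigma\}$. The law with density $\Lambda_\upsilon$ is that of the completed cascade, so $f^\circ=\bE[R\Lambda_\upsilon]$. Under this law, the event $E=\{\sigma\le\tau\}$ corresponds to a wide failure being changed to a success, and so it has probability at most $W$. Let $\pi$ be the probability of $E$ under the optimistic law. Then
\[
W\ge\bE[(1+M+\varrho)\ind_E]\ge\pi-\sqrt{164\pi\bar W}-984\bar W\ge\frac\pi2-1066\bar W .
\]
By Lemma~\ref{lem:comp}, $\pi\le CW$. The sum $\sum_{\upsilon<i\le\tau}\zeta_i$ vanishes outside $E$, and by \eqref{eq:xi} its second moment is at most $16\bar W$. The Cauchy--Schwarz inequality gives
\[
\Big|\bE\Big[R\sum_{\upsilon<i\le\tau}\zeta_i\Big]\Big|\le4n\sqrt{\pi\bar W}.
\]
Combining this with \eqref{eq:expand} and $\bar W\le19\sqrt{W\bar W}$ proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:concave}}
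For a node $v$, let $H_v$ be the random family of those $u\in\cU$ from which $v$ is reachable by a live path. Then
\[
f(\mu)=\sum_{v\in\cV}\EE\big[1-(1-\mu(H_v))^k\big],
\]
which is concave in $\mu$. Write an optimal seed set $S^*$ as the union of at most $k$ members of $\cU$, and let $\nu$ be uniform on them. Whenever $v$ is reachable from $S^*$, we have $\nu(H_v)\ge1/k$. Hence $f(\nu)\ge\alpha_kf^*$. By concavity, $f(\nu)-f(\mu)$ is at most the derivative of $f$ at $\mu$ in the direction $\nu-\mu$. By the symmetry of the $k$ draws, this derivative is $k\sum_u(\nu(u)-\mu(u))f(u|\mu)$. Since $\sum_u\mu(u)f(u|\mu)=f(\mu)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
We use Frank--Wolfe steps. Let $\epsilon=1/T$ and $h=\epsilon/(4nK)$, and start from any $\mu$. By simulation, estimate every $\bar f(u|\mu)$, and hence $\bar f(\mu)$, to within $\epsilon/8$. If every estimated gap $\bar f(u|\mu)-\bar f(\mu)$ is at most $3\epsilon/4$, stop, since $\mu$ is stable.

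Otherwise, pick a $u$ whose estimated gap is larger. Its true gap exceeds $\epsilon/2$. Replace $\mu$ by $(1-h)\mu+h\delta_u$, where $\delta_u$ is the point mass at $u$. This amounts to replacing each of the $K$ draws by $u$ with probability $h$. Exactly one draw is replaced with probability at least $Kh/2$, and two or more with probability at most $(Kh)^2/2$. So $\bar f(\mu)$ increases by at least
\[
\frac{Kh}2\cdot\frac\epsilon2-\frac{n(Kh)^2}2=\frac{\epsilon^2}{32n}.
\]
Thus there are at most $32n^2T^2$ steps if all estimates are accurate, and we stop after that many steps in any case. By Hoeffding's inequality and a union bound, polynomially many simulations make all estimates accurate with probability at least $1-1/N$. \qed

\end{document}
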